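\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tm}{\mathcal{T}_m}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The optimal spatial order of Toeplitz-like all-at-once systems
from a one-dimensional non-local evolutionary equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$-preconditioned all-at-once solver of [X.~Lin, J.~Dong and S.~Hon,
arXiv:2404.13974] for time-space fractional diffusion owes its speed to Toeplitz
structure. We determine how much accuracy such structure permits in one space
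dimension, with mesh size $h$, uniform time step $\mu$ and zero initial value.
If the matrix has spatial displacement rank at most $2r+1$, the data are
processed in a translation-invariant way in the interior, and $\mu$ is at most a
positive power of $h$, then the worst-case error for smooth sources is at least
$ch^{2r}$. This holds whatever the matrix entries are, and even for interior
averages of the solution. Conversely, for every $r$ there is a block Toeplitz
scheme with $r$ unknowns per cell, hence of displacement rank at most $2r$, whose
interior error is $\mathcal{O}(h^{2r-\eta}+\mu^{2-\alpha})$ for every $\eta>0$
and every smooth source that is flat at $t=0$. Here $\alpha$ is the order of the
time derivative. The optimal spatial order is therefore exactly $2r$. For every
$r$, the unchanged $\tau$ preconditioner gives a two-sided condition number below
$3.2$.
\end{abstract}

\noindent{\bf Key words:} order barrier, displacement rank, all-at-once system,
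block Toeplitz matrix, preconditioning

\noindent{\bf Mathematics Subject Classification:} 65M12; 65F08; 15B05; 35R11

\section{Introduction}

Consider the time-space fractional diffusion problem
\begin{equation}\label{pde}
\begin{cases}
\displaystyle\frac{1}{\Gamma(1-\alpha)}\int_0^t
\frac{\partial_{t'}u(x,t')}{(t-t')^{\alpha}}\,dt'
=\frac{\partial^\beta u(x,t)}{\partial|x|^\beta}+f(x,t),
& x\in\Omega,\ t\in(0,T],\\[2mm]
u(x,t)=0,& x\notin\Omega\ \text{ or }\ t=0,
\end{cases}
\end{equation}
where $\Omega=(-1,1)$, $0<\alpha<1$, $1<\beta<2$, and
$\partial^\beta/\partial|x|^\beta$ is the Riesz derivative, whose symbol is
$-|\xi|^\beta$.

Uniform grids turn \eqref{pde} into a dense linear system that is Toeplitz in
both variables, so all time levels can be treated together by fast transforms.
Two-sided preconditioners for systems of this kind were analysed in
\cite{LNZ,ZGL}. Lin, Dong and Hon \cite{LDH} merged the two factors into a single
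preconditioner, built on the $\tau$ approximation studied in \cite{HLNS}. Their
theory covers a family of spatial schemes, and the three members they verify are
consistent of order one or two. One would like to combine such a solver with
high order.

Toeplitz formulas with higher order of consistency are available; see, e.g.,
\cite{CD}. However, the solution generally behaves like $(1-x^2)^{\beta/2}$ at
the boundary even when $f$ is smooth, and the observed orders of convergence are
low \cite{ZRK,HO}. Remedies include extrapolation \cite{HC}, singularity
reconstruction \cite{JZ} and graded meshes with a partial Toeplitz structure
\cite{DKMT}. These works study particular methods. They do not say which order a
given amount of structure allows. We answer this question, measuring structure by
the displacement rank \cite{KKM}, which governs the cost of fast Toeplitz-like
algebra.

The answer has two parts. The first is a barrier (Theorem~\ref{barrier}). If a
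scheme is translation invariant in time, processes interior data in a
translation-invariant way and has spatial displacement rank at most $2r+1$, then
its order is at most $2r$. We assume that the time step is bounded by a positive
power of $h$, but we assume no symmetry, sign pattern, consistency or stability.
The barrier covers finite elements with $r$ unknowns per cell on a uniform mesh,
and Toeplitz schemes with a bounded number of corrected rows.

The second part shows that the barrier is sharp for every $r$, $\alpha$ and
$\beta$ (Theorem~\ref{attain}). Adding $r-1$ terms of the form
$\Tm(v^2)-\Tm(v)^2$ to a suitable Toeplitz matrix gives interior order $2r-\eta$,
for every $\eta>0$ and all smooth sources that are flat at $t=0$. Here $\Tm(v)$
is the Toeplitz matrix with symbol $v$. The scheme is equivalent to a plain block
Toeplitz system, with no mesh grading and no special boundary rows. The
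preconditioner of \cite{LDH} applies to it unchanged (Theorem~\ref{prec}). The
outcome resembles the bound $2r$ for A-stable $r$-stage methods \cite{WHN}, which
Gauss methods attain.

Section~\ref{sec:disc} describes the class of schemes, and
Section~\ref{sec:barrier} proves the barrier. Section~\ref{sec:attain} constructs
the schemes of optimal order. Section~\ref{sec:prec} treats preconditioning and
cost, and Section~\ref{sec:concl} concludes.

\section{Discretizations of Eqn \eqref{pde} and their linear systems}
\label{sec:disc}

Put $s=\beta/2$. Let $L$ be the positive self-adjoint operator in $L^2(\Omega)$
defined by the form $\frac1{2\pi}\int|\xi|^\beta|\hat u|^2d\xi$ on the functions
in $H^s(\R)$ supported in $\bar\Omega$. The spatial term in \eqref{pde} is $-Lu$.
Pairings $\langle\cdot,\cdot\rangle$ and dot products are bilinear. Positive
constants $c$, $C$ do not depend on the step sizes.

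\subsection{Temporal discretization}

Let $\mu=T/N$ and $t_n=n\mu$. Denote by $\Alg$ the commutative algebra of real
lower triangular Toeplitz matrices of order $N$. The L1 scheme (see, e.g.,
\cite{SW}) gives the matrix ${\bf T}\in\Alg$ with first column
$(l_0,\dots,l_{N-1})^{\rm T}$, where
\[
l_k=\frac{(k+1)^{1-\alpha}-2k^{1-\alpha}+(k-1)_+^{1-\alpha}}
{\Gamma(2-\alpha)\mu^\alpha}.
\]
Put $\omega(z)=\sum_{k\ge0}l_ke^{-k\mu z}$.

\begin{lemma}\label{L1}
We have ${\bf T}+{\bf T}^{\rm T}\succ{\bf O}$, and $\Re\omega(z)>0$ for
$\Re z>0$. If $\Re z=1$ and $\mu$ is small, then $\Re\omega(z)\ge\frac12$ and
$|\omega(z)-z^\alpha|\le C\mu^{2-\alpha}|z|^2$.
\end{lemma}

\begin{proof}
Since $l_k<0$ for $k\ge1$ and $\sum_{k\ge0} l_k=0$, the matrix
${\bf T}+{\bf T}^{\rm T}$ is strictly diagonally dominant and
$\Re\omega(z)\ge\omega(\Re z)>0$. The numbers $z^\alpha$ and $\omega(z)$ are the
values of
$\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(v(0)-v(t))t^{-1-\alpha}dt$
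for $v=e^{-zt}$ and for its piecewise linear interpolant at the $t_n$. These two
functions differ by at most $C|z|^2\mu\min\{t,\mu\}$. This gives the last
estimate, and in particular $\omega(1)\to1$ as $\mu\to0$.
\end{proof}

\subsection{Space discretization and the all-at-once system}

Let $\mathcal{D}$ be the space of smooth functions supported in
$[-\frac12,\frac12]$. A \emph{scheme} with mesh size $h$ and $J$ spatial unknowns
consists of an invertible matrix ${\bf A}\in\Alg^{J\times J}$ and two continuous
linear maps $\mathsf{L},\mathsf{O}:\mathcal{D}\to\Alg^J$, the load and the
output. For $f=\chi(x)g(t)$ and ${\bf g}=(g(t_n))_{n=1}^N$, it solves
${\bf A}{\bf u}=(\mathsf{L}\chi){\bf g}$. It approximates the averages
$\langle\phi,u(\cdot,t_n)\rangle$ by the entries of ${\bf S}(\phi,\chi){\bf g}$,
where
\[
{\bf S}(\phi,\chi)=(\mathsf{O}\phi)^{\rm T}{\bf A}^{-1}\mathsf{L}\chi\in\Alg .
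\]
For matrices over $\Alg$, transposition acts on the spatial indices only. For
finite differences, $(\mathsf{L}\chi)_j=\chi(x_j){\bf I}_N$ and
$\mathsf{O}=h\mathsf{L}$. For finite elements, both maps integrate against the
basis functions.

Let ${\bf Z}$ be the $J\times J$ shift matrix that moves the unknowns one cell to
the right, and write $\phi^h=\phi(\cdot-h)$. The barrier uses only the following
property, in which $r\ge1$ is a fixed integer.

\begin{property}\label{prop}
\leavevmode
\begin{description}
\item[(i)] $\mathsf{L}\phi^h={\bf Z}\,\mathsf{L}\phi$ and
$\mathsf{O}\phi={\bf Z}^{\rm T}\mathsf{O}\phi^h$ whenever
$\phi,\phi^h\in\mathcal{D}$;
\item[(ii)] ${\bf A}$ has spatial displacement rank at most $2r+1$, that is,
${\bf Z}{\bf A}-{\bf A}{\bf Z}={\bf U}_1{\bf U}_2^{\rm T}$ with
${\bf U}_1,{\bf U}_2\in\Alg^{J\times(2r+1)}$.
\end{description}
\end{property}

Suppose that there are $r$ unknowns per cell and that
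${\bf A}_{i+r,j+r}={\bf A}_{ij}$. This is the case for
${\bf A}={\bf B}\otimes{\bf I}_N+{\bf M}\otimes{\bf T}$ with block Toeplitz
stiffness and mass matrices. Then ${\bf Z}{\bf A}-{\bf A}{\bf Z}$ vanishes
outside its first $r$ rows and last $r$ columns, so the displacement rank is at
most $2r$. Changing one row or column of ${\bf A}$ raises it by at most $2$.

To measure the error, fix $g(t)=(4\pi t^3)^{-1/2}e^{-1/(4t)}$. This function is
smooth, it is flat at $t=0$ (all its derivatives vanish there), and its Laplace
transform is $e^{-\sqrt z}$. With $u_\chi$ the solution for $f=\chi g$, define
\begin{equation}\label{err}
\mathcal{E}_K=\sup_{\substack{\phi,\chi\in\mathcal{D}\\
\|\phi\|_{C^K},\,\|\chi\|_{C^K}\le1}}\ \max_{1\le n\le N}
\big|({\bf S}(\phi,\chi){\bf g})_n-\langle\phi,u_\chi(\cdot,t_n)\rangle\big| .
\end{equation}

\section{The order barrier}\label{sec:barrier}

The idea is that the derivative of the exact resolvent under translation has
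rank two, while a difference quotient with step $h$ has further singular values
of sizes $h^2,h^2,h^4,h^4,\dots$. A scheme can reproduce only as many of them as
its displacement rank allows.

Regard $G=L^{-1}$ and $G_\lambda=(\lambda+L)^{-1}=G(I+\lambda G)^{-1}$ as
operators on $L^2(\R)$ by zero extension. Let
$\Sigma=\{|\arg\lambda|\le3\pi/4\}\cup\{0\}$. On $\Omega$ put
\[
a^\pm(x)=\frac{(1\pm x)(1-x^2)^{s-1}}{2^s\Gamma(s)},\qquad
a^\pm_\lambda=(I+\lambda G)^{-1}a^\pm .
\]
Since $s>\frac12$, the functions $a_\lambda^\pm$ lie in $L^2$. They are bounded
and analytic in $\lambda\in\Sigma$.

\begin{lemma}\label{ranktwo}
For $\phi,\chi\in L^2(\R)$ and $\lambda\in\Sigma$,
\[
\frac{d}{dz}\langle\phi^z,G_\lambda\chi^z\rangle
=\langle\phi^z,a^-_\lambda\rangle\langle\chi^z,a^-_\lambda\rangle
-\langle\phi^z,a^+_\lambda\rangle\langle\chi^z,a^+_\lambda\rangle .
\]
Moreover, the derivatives $\partial^la^\pm$, $l\ge0$, are linearly independent on
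every open subinterval of $\Omega$.
\end{lemma}

\begin{proof}
After a change of variable, the classical formula for the Green function (see,
e.g., \cite{Bucur}) reads
\[
G(x,x')=\frac1{4^s\Gamma(s)^2}\int_0^{(1-x^2)(1-x'^2)}
\frac{t^{s-1}\,dt}{\sqrt{t+(x-x')^2}} .
\]
Since $(1-x^2)(1-x'^2)+(x-x')^2=(1-xx')^2$, differentiation gives
\[
(\partial_x+\partial_{x'})G(x,x')=a^-(x)a^-(x')-a^+(x)a^+(x').
\]
This is a one-dimensional form of the integration by parts formula of \cite{RS}.
The kernel is continuous and vanishes on the boundary of $\Omega^2$. Hence the
operator with kernel $G(x+z,x'+z)$ is differentiable in $z$ in operator norm, and
its derivative $\dot G$ at $z=0$ has the rank two kernel above. The corresponding
derivative of $G_\lambda$ is $(I+\lambda G)^{-1}\dot G(I+\lambda G)^{-1}$, which
proves the identity.

Suppose that $\pi_-(\partial)a^-+\pi_+(\partial)a^+=0$ on a subinterval, with
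polynomials $\pi_\pm$ that are not both zero. By analyticity the relation holds
on $\Omega$. By symmetry we may assume $l=\deg\pi_-\ge\deg\pi_+$. As $x\to-1$,
the first term is asymptotic to a non-zero multiple of $(1+x)^{s-1-l}$, because
$s\notin\mathbb{Z}$. The second is $\mathcal{O}((1+x)^{s-l})$, a contradiction.
\end{proof}

Let $\ell=2r+2$. By Lemma~\ref{ranktwo} there are
$\phi_1,\dots,\phi_\ell\in C_c^\infty(-\frac14,\frac14)$ biorthogonal to the
functions $\partial^la^\pm$, $0\le l\le r$. Define the $\ell\times\ell$ matrix
$X(\lambda)$ and the exponents $q_j$ by
\[
X_{ij}(\lambda)=\frac{\langle\phi_i^h,G_\lambda\phi_j^h\rangle
-\langle\phi_i,G_\lambda\phi_j\rangle}{h},\qquad
q_j=\sum_{i=1}^j2\Big\lfloor\frac{i-1}2\Big\rfloor .
\]

\begin{lemma}\label{minors}
Uniformly in $\lambda\in\Sigma$, every $j\times j$ minor of $X$ is
$\mathcal{O}(h^{q_j})$, and $\det X=h^{q_\ell}(D(\lambda)+\mathcal{O}(h))$. Here
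$D$ is bounded, analytic and independent of $h$, and $D(0)\ne0$.
\end{lemma}

\begin{proof}
Put ${\bf a}^\pm(z)=(\langle\phi_i^z,a_\lambda^\pm\rangle)_{i=1}^\ell$. Each
derivative in $z$ is bounded uniformly in $\lambda$. Let ${\bf v}_{2l+1}$ and
${\bf v}_{2l+2}$ be the coefficients of $\zeta\mapsto{\bf a}^-(h\zeta)$ and
$\zeta\mapsto{\bf a}^+(h\zeta)$ for the orthonormal Legendre polynomial of degree
$l$ on $[0,1]$. Lemma~\ref{ranktwo}, Parseval's identity and Taylor's formula
give
\[
X=\sum_{i\ge1}(-1)^{i+1}{\bf v}_i{\bf v}_i^{\rm T},\qquad
\sum_{i\ge j}|{\bf v}_i|^2\le C_jh^{2\lfloor(j-1)/2\rfloor}.
\]
By the Cauchy--Binet formula and Hadamard's inequality, a $j\times j$ minor has
modulus at most
$\sum_{i_1<\dots<i_j}|{\bf v}_{i_1}|^2\cdots|{\bf v}_{i_j}|^2\le Ch^{q_j}$.
For $j=\ell$, the index sets with $i_\ell>\ell$ contribute
$\mathcal{O}(h^{q_\ell+2})$. The remaining term is
$\pm\det[{\bf v}_1,\dots,{\bf v}_\ell]^2$. The Legendre coefficients of degree
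$l$ equal $c_lh^l\partial_z^l{\bf a}^\pm(0)+\mathcal{O}(h^{l+1})$ with
$c_l\ne0$. This gives the expansion of $\det X$, and biorthogonality gives
$D(0)\ne0$.
\end{proof}

\begin{theorem}\label{barrier}
Let $r\ge1$, $K\ge0$ and $\gamma>0$. There are $c,h_0>0$, depending only on
$r,K,\gamma,\alpha,\beta,T$, such that every scheme with Property~\ref{prop},
$h\le h_0$ and $\mu\le h^\gamma$ satisfies
\[
\mathcal{E}_K\ge c\,h^{2r}.
\]
For every sequence of such schemes with $h\to0$, there is one pair
$\phi,\chi\in\mathcal{D}$ whose error in \eqref{err} is not $o(h^{2r})$.
\end{theorem}

\begin{proof}
\emph{Step 1: the discrete determinant vanishes.} Put
${\bf X}_{ij}=h^{-1}[{\bf S}(\phi_i^h,\phi_j^h)-{\bf S}(\phi_i,\phi_j)]\in\Alg$.
By Property~\ref{prop},
\[
h{\bf X}_{ij}
=(\mathsf{O}\phi_i^h)^{\rm T}({\bf A}^{-1}{\bf Z}-{\bf Z}{\bf A}^{-1})\mathsf{L}\phi_j
=(\mathsf{O}\phi_i^h)^{\rm T}{\bf A}^{-1}{\bf U}_1\;{\bf U}_2^{\rm T}{\bf A}^{-1}\mathsf{L}\phi_j .
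\]
Thus ${\bf X}\in\Alg^{\ell\times\ell}$ factors through $\Alg^{\ell-1}$, and
$\det{\bf X}=0$ in the commutative algebra $\Alg$.

\emph{Step 2: a common algebra.} For $F$ bounded and analytic on $\Sigma$ and
$j\ge1$, let
\[
[F]_j(t)=\frac1{2\pi\ii}\int_{\Re z=1}e^{zt-j\sqrt z}F(z^\alpha)\,dz .
\]
This function is smooth and vanishes for $t\le0$. Each of its derivatives is
bounded on $[0,T]$ by $C\sup|F|$, and $[F]_j*[F']_{j'}=[FF']_{j+j'}$. Bending the
contour to $\arg z=\pm3\pi/4$ shows that $[F]_j$ is analytic for $t>0$. Hence
$[D]_\ell$ does not vanish identically on $[0,T]$. Note also that
$\langle\phi,u_\chi(\cdot,t)\rangle=[F]_1(t)$ for
$F(\lambda)=\langle\phi,G_\lambda\chi\rangle$.

Let $\mathsf{R}$ denote sampling at $t_1,\dots,t_N$, and put
$({\bf a}\star{\bf b})_n=\mu\sum_{i=1}^{n-1}a_ib_{n-i}$. This product is
commutative, associative and $\Alg$-bilinear. Therefore
\begin{equation}\label{stardet}
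{\det}_\star[{\bf X}_{ij}{\bf g}]=(\det{\bf X})\,{\bf g}^{\star\ell}=0 .
\end{equation}
The trapezoidal rule has infinite order for smooth compactly supported
integrands. So
$\mathsf{R}[F]_j\star\mathsf{R}[F']_{j'}=\mathsf{R}[FF']_{j+j'}+\mathcal{O}(\mu^M)$
for every $M$, uniformly for bounded $F,F'$. Since $\mu\le h^\gamma$,
Lemma~\ref{minors} shows that the $j\times j$ $\star$-minors of the matrix
$(\mathsf{R}[X_{ij}]_1)$ are $\mathcal{O}(h^{q_j})$ in the maximum norm. It also
shows that its $\star$-determinant has norm at least $ch^{q_\ell}$ for small $h$.

\emph{Step 3: comparison.} Put $\delta\phi=(\phi^h-\phi)/h$. Then
${\bf X}_{ij}={\bf S}(\delta\phi_i,\phi_j^h)+{\bf S}(\phi_i,\delta\phi_j)$, and
$X_{ij}$ splits in the same way. For $h\le\frac14$ all these arguments stay in a
compact subset of $\mathcal{D}$. Hence
$\|{\bf X}_{ij}{\bf g}-\mathsf{R}[X_{ij}]_1\|_\infty\le C\mathcal{E}_K$.
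Expanding \eqref{stardet} as the determinant of a sum gives
\[
ch^{q_\ell}\le C\sum_{j=1}^\ell\mathcal{E}_K^{\,j}\,h^{q_{\ell-j}}
\le Ch^{q_\ell}\sum_{j=1}^\ell\big(h^{-2r}\mathcal{E}_K\big)^j ,
\]
because $q_{\ell-j}\ge q_\ell-2rj$. This proves the first assertion.

If the error were $o(h^{2r})$ for each pair $\phi,\chi$, the Banach--Steinhaus
theorem would make it $o(h^{2r})$ uniformly on compact subsets of
$\mathcal{D}\times\mathcal{D}$. Step~3 excludes this.
\end{proof}

\begin{remark}
A block Toeplitz scheme of order $p$ therefore needs at least $p/2$ unknowns per
cell. A scalar Toeplitz scheme needs at least $p/2-1$ corrected rows or columns.
The obstruction comes from non-locality: for $\beta=2$ the functions $a^\pm$ are
linear, and the independence in Lemma~\ref{ranktwo} fails.
\end{remark}

\section{Block Toeplitz schemes of optimal order and their convergence}
\label{sec:attain}

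\subsection{Definition and stability}

Let $h=2/m$ and $x_j=-1+(j-\frac12)h$. The fractional centered difference
\cite{CeDu} has the symbol $w_{\rm c}(\theta)=|2\sin(\theta/2)|^\beta$. Let
${\bf B}_{\rm c}$ be $h^{-\beta}$ times its Toeplitz matrix of order $m$. For a
small $\theta_0>0$, fix an even $2\pi$-periodic function $w_*$, smooth outside
$2\pi\mathbb{Z}$, such that
\[
w_*(\theta)=|\theta|^\beta\quad(|\theta|\le\theta_0),\qquad
|w_*/w_{\rm c}-1|\le\tfrac1{200}.
\]
For $1\le k\le4r^2$, fix distinct numbers $p_k>1$, and smooth even real functions
$\vartheta_k$ supported in $1<|\xi|<2$ as specified in the Appendix.

The \emph{parameters} of the scheme are a small $\eps\in(0,\theta_0/2)$ and real
polynomials $d_k(y)$ and ${\bf c}_k(y)$ of degree less than $2r$. Each $d_k$ is
scalar and each ${\bf c}_k$ has $r-1$ components. They will not depend on $m$ or
$N$. Define $2\pi/\eps$-periodic symbols by
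\begin{align*}
w(\xi)&=\eps^{-\beta}w_*(\eps\xi)\Big(1+\sum_kd_k\vartheta_k(\xi)\Big),
\qquad|\xi|\le\pi/\eps,\\
(v_1,\dots,v_{r-1})(\xi)&=\eps\sum_k{\bf c}_k\sum_{j\in\mathbb{Z}}
e^{-p_k\eps|j|+\ii j\eps\xi}.
\end{align*}
Let $\Tm(\cdot)$ be the Toeplitz matrix of order $m$ formed from the Fourier
coefficients of a symbol. With $\Lambda=\eps/h$, put
\begin{equation}\label{Bdef}
{\bf B}(y)=\Lambda^\beta\Big[\Tm(w)+\sum_{i=1}^{r-1}
\big(\Tm(v_i^2)-\Tm(v_i)^2\big)\Big]=:\sum_l{\bf B}_l\,y^l .
\end{equation}
The scheme is ${\bf A}{\bf u}={\bf f}$, where ${\bf f}$ holds the values
$f(x_j,t_n)$ and
\begin{equation}\label{Adef}
{\bf A}={\bf I}_m\otimes{\bf T}+\sum_l{\bf B}_l\otimes{\bf Y}^l,\qquad
{\bf Y}={\bf T}(\Lambda^\beta{\bf I}_N+{\bf T})^{-1}\in\Alg .
\end{equation}
Its output is the midpoint sum. If the vectors $\Tm(v_i){\bf u}$, with
$y={\bf Y}$, are introduced as further unknowns, the system becomes block
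Toeplitz over $\Alg$ with $r$ unknowns per cell. In that form it has
Property~\ref{prop}.

Until the end of the proof of Lemma~\ref{resolvent}, operators are written in the
coordinate $\Lambda(x+1)$, again called $x$. The interval becomes $I=(0,m\eps)$
and the nodes become $(j-\frac12)\eps$. A resolvent parameter $\lambda$ becomes
$\nu=\Lambda^{-\beta}\lambda$, and $y=\nu/(1+\nu)$. Note that $|y|\le1$ when
$\Re\nu\ge0$.

Let $\langle U,U'\rangle_\eps=\eps\sum_jU_jU'_j$, and let $e_p(x)=e^{-px}$ for
$x>0$. Then
\[
\langle e_p,e_q\rangle_\eps=\kk(p+q),\qquad
\kk(p):=\frac{\eps}{2\sinh(\eps p/2)} .
\]
The product $\Tm(v_i)^2$ lacks the terms of $\Tm(v_i^2)$ whose summation index
lies outside $1,\dots,m$. This is Widom's identity; see \cite{BS}. Summing the
missing geometric series shows that the sum over $i$ in \eqref{Bdef} is the
restriction to $I$ of
\begin{equation}\label{corner}
E_{\bf c}U=\sum_{k,l}({\bf c}_k\cdot{\bf c}_l)\,\kk(p_k+p_l)\,
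\langle e_{p_l},U\rangle_\eps\,e_{p_k}
\end{equation}
plus its mirror image at the right end.

\begin{lemma}\label{stable}
If the coefficients of the ${\bf c}_k$ and $d_k$ are below a threshold that is
independent of $\eps$ and $m$, then
\[
\big\|{\bf B}_{\rm c}^{-\frac12}({\bf B}_0-{\bf B}_{\rm c}){\bf B}_{\rm c}^{-\frac12}\big\|_2
+\sum_{l\ge1}\big\|{\bf B}_{\rm c}^{-\frac12}{\bf B}_l{\bf B}_{\rm c}^{-\frac12}\big\|_2
\le\tfrac1{100}.
\]
The same relative bound holds for the corresponding forms on the half line.
\end{lemma}

\begin{proof}
The Toeplitz part contributes at most $\frac1{200}+C|d|$, where $|\cdot|$
measures the coefficients. Let $Z$ be the right shift. For $U$ supported on the
half line, the form with symbol $\eps^{-\beta}w_{\rm c}(\eps\xi)$ equals
$\|\nabla^sU\|_\eps^2$, where $\nabla^s=\eps^{-s}(1-Z)^s$. Moreover,
\[
\langle\nabla^sU,e_p\rangle_\eps=\eps^{-s}(1-e^{-\eps p})^s\langle U,e_p\rangle_\eps .
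\]
Hence $|\langle U,e_{p_k}\rangle_\eps|\le C\|\nabla^sU\|_\eps$ uniformly in
$\eps$. By \eqref{corner}, each end contributes at most $C|{\bf c}|^2$.
\end{proof}

\subsection{Choice of the parameters}

For small ${\bf b}=({\bf b}_k)_k$ with ${\bf b}_k\in\mathbb{C}^{r-1}$, define
$E_{\bf b}$ as in \eqref{corner}, and put
$\K_{\bf b}(p,q)=\langle e_p,(1+E_{\bf b})^{-1}e_q\rangle_\eps$. Then
\begin{equation}\label{residue}
\begin{aligned}
\K_{\bf b}(p,q)&=\kk(p+q)+\sum_k\zeta_k(q)\,\kk(p+p_k),\\
\zeta_k(q)&=-\sum_l({\bf b}_k\cdot{\bf b}_l)\,\kk(p_k+p_l)\,\K_{\bf b}(p_l,q).
\end{aligned}
\end{equation}
This is a linear system for the $\zeta_k$ whose matrix is close to the identity.
It continues $\K_{\bf b}$ meromorphically.

\begin{lemma}\label{generators}
There is a function ${\bf x}=({\rm x}_0,{\bf x}')$ with values in
$\mathbb{C}\times\mathbb{C}^{r-1}$, analytic in $(\eps,{\bf b},p)$ for small
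$(\eps,{\bf b})$ and $|p|<1$, such that
\[
\K_{\bf b}(p,q)=\kk(p+q)\;{\bf x}(p)\cdot{\bf x}(q),\qquad
{\bf x}(p)\cdot{\bf x}(-p)=1 .
\]
At $\eps=0$, we have ${\rm x}_0=1+\mathcal{O}(|{\bf b}|^2)$ and
${\bf x}'=\sum_k{\bf b}_k/(p+p_k)+\mathcal{O}(|{\bf b}|^2)$.
\end{lemma}

\begin{proof}
View $W=1+E_{\bf b}$ and $H=W^{-1}$ as infinite matrices. Let $V$ have the rows
$\eps\sum_k{\bf b}_k^{\rm T}e^{-p_k\eps j}$, $j\ge1$. By \eqref{corner},
$Z^{\rm T}WZ=W-VV^{\rm T}$. Block inversion with respect to the first index,
followed by the Woodbury formula, gives
\[
H-ZHZ^{\rm T}=\frac{H_{\cdot1}H_{1\cdot}}{H_{11}}
+ZHV(1-V^{\rm T}HV)^{-1}V^{\rm T}HZ^{\rm T}.
\]
Multiply by $e_p^{\rm T}$ and $e_q$, and use $Z^{\rm T}e_p=e^{-\eps p}e_p$. This
yields the factorization with
\[
{\rm x}_0=e^{\eps p/2}H_{11}^{-1/2}(He_p)_1,\qquad
{\bf x}'=e^{-\eps p/2}(1-V^{\rm T}HV)^{-1/2}V^{\rm T}He_p .
\]
The operator $H-1$ is a combination of the maps
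$\langle e_{p_l},\cdot\rangle_\eps e_{p_k}$, with coefficients that are analytic
in $(\eps,{\bf b})$ and of size $\mathcal{O}(|{\bf b}|^2)$. Also,
$V^{\rm T}e_p=\sum_k{\bf b}_ke^{-\eps p_k/2}\kk(p+p_k)$. The analyticity and the
expansions follow. The last identity expresses that $\K_{\bf b}$ has residue $1$
at $p=-q$.
\end{proof}

If $R$ is analytic in the unit disc and $R(p)R(-p)=1$, then
\[
\Delta[R,{\bf b}](p,q):=R(p)R(q)\K_{\bf b}(p,q)-\frac1{p+q}
\]
is analytic for $|p|,|q|<1$. In \eqref{WH} below, a function of this form turns
out to be the error of the scheme on the half line.

For an even distribution $\sigma$, put
\[
\W[\sigma](p)=\frac1{2\pi}\int_\R\frac{p}{p^2+\xi^2}\,\sigma(\xi)\,d\xi .
\]
This function is odd, and analytic off $\ii\operatorname{supp}\sigma$. The exact
and the discrete symbols of the resolvent problem are
\[
F(\xi)=\nu+|\xi|^\beta,\qquad\tilde F(\xi)=\nu+w(\xi).
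\]
They agree for $|\xi|\le1$. Their Wiener--Hopf factors are not smooth in $\nu$ at
$\nu=0$, so we choose the parameters using smooth substitutes.

For an integer $M\ge2r$, let $\sigma$ and $\tilde\sigma$ be the Taylor
polynomials of degree $M$ in $\nu$ of $\log F$ and $\log\tilde F$. Their
coefficients have singularities $|\xi|^{-l\beta}$ at $0$, repeated periodically
in the case of $\tilde\sigma$. We interpret these as Hadamard finite parts.
Define
\begin{equation}\label{subst}
R=\exp\W[\sigma-\tilde\sigma],\qquad
{\bf b}_k={\bf c}_k\exp\big(-\W[\tilde\sigma](p_k)\big).
\end{equation}
Both are analytic in $\nu$ near $0$, and $R$ is analytic for $|p|<1$.

\begin{lemma}\label{design}
There are arbitrarily small parameters $\eps$, ${\bf c}_k$, $d_k$, independent of
$M$, such that for all small $\rho>0$,
\[
|\Delta[R,{\bf b}](p,q)|\le C\rho^{2r-1}\qquad(|p|,|q|\le4\rho,\ |\nu|\le\rho).
\]
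If $l\beta\notin\mathbb{Z}$ for $1\le l\le4r$, the polynomials ${\bf c}_k$, $d_k$
can be taken constant.
\end{lemma}

\begin{proof}
Write $R{\bf x}=(\Xi_0,\dots,\Xi_{r-1})$. With $P_i$ the orthonormal Legendre
polynomials on $[-\frac12,\frac12]$, put
$\Xi_i^*(p)=\int_{-1/2}^{1/2}P_i(\zeta)e^{\eps p\zeta}d\zeta$. By Parseval's
identity,
\begin{equation}\label{parseval}
\sum_{i=0}^{r-1}\Xi_i^*(p)\Xi_i^*(q)=\frac1{(p+q)\kk(p+q)}+\mathcal{O}(|pq|^r).
\end{equation}
Let $\equiv$ denote equality of power series modulo $p^{2r}$ and $\nu^{2r}$. We
impose
\begin{equation}\label{conds}
\Xi_i\equiv\Xi_i^*\quad(1\le i\le r-1),\qquad\Xi_0(p)-\Xi_0(-p)\equiv0 .
\end{equation}
These are finitely many real equations, and they do not depend on $M$.

For $\eps=0$, interpret $w$ as $|\xi|^\beta(1+\sum_kd_k\vartheta_k)$. Passing to
$\eps>0$ changes $\tilde\sigma$ only on $|\xi|\ge\theta_0/\eps$, by a
distribution independent of ${\bf c}$ and $d$. The substitution
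$\theta=\eps\xi$ shows that the coefficients of $\W[\tilde\sigma]$ then change by
analytic functions of size $\mathcal{O}(\eps|\log\eps|)$ on bounded sets of $p$.
By Lemma~\ref{generators}, the equations and their derivatives in $({\bf c},d)$
are thus continuous up to $\eps=0$.

The equations hold at $(\eps,{\bf c},d)=0$. The Appendix verifies that their
derivative in $({\bf c},d)$ is surjective there, and that constant polynomials
suffice under the stated condition on $\beta$. The implicit function theorem
gives solutions for all small $\eps>0$, tending to $0$ with $\eps$. Fix one.

Since $\sum_i\Xi_i(p)\Xi_i(-p)=1$, equations \eqref{conds} and \eqref{parseval}
with $q=-p$ give $\Xi_0^2\equiv(\Xi_0^*)^2$. Both constant terms are close to
$1$, so $\Xi_0\equiv\Xi_0^*$. Now \eqref{parseval} yields
\[
(p+q)\Delta=(p+q)\kk(p+q)\sum_i\Xi_i(p)\Xi_i(q)-1
=\mathcal{O}\big(|p|^{2r}+|q|^{2r}+|\nu|^{2r}\big).
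\]
Divide by $p+q$ on $|p|=8\rho$, $|q|\le4\rho$, and apply the maximum principle.
\end{proof}

From now on the parameters are fixed so that Lemmas~\ref{stable} and
\ref{design} hold.

\subsection{Convergence}

Fix $\eta\in(0,1)$ and put $\rho=h^{1-\eta}$. Assume for the moment that
\begin{equation}\label{range}
\Re\lambda\ge\tfrac12,\quad|\lambda|\le h^{-\eta/2},\qquad
\text{so that}\qquad|\nu|\le Ch^{\eta/2}\rho^\beta .
\end{equation}
We first remove the singularity of the symbols at $\xi=0$, which decouples the
two ends. Take an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and
$\psi=1$ near $0$. Put
\[
Q(\xi)=\psi(\xi/\rho)\,(\rho^\beta-F(\xi)),
\]
and let $\tilde Q$ be its $2\pi/\eps$-periodization. The symbols $F+Q$ and
$\tilde F+\tilde Q$ are smooth, with real parts at least $c\rho^\beta$.

Let $H_+$, $H_-$, $H_\R$, $H_I$ be the inverses of the multiplier $F+Q$ on
$(0,\infty)$, $(-\infty,m\eps)$, $\R$ and $I$, with zero exterior values. Let
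$\tilde H_+$, $\tilde H_-$, $\tilde H_\R$, $\tilde H_I$ be their discrete
counterparts, with symbol $\tilde F+\tilde Q$ and with \eqref{corner} or its
mirror image added at each finite end. By Lemma~\ref{stable}, all these operators
have norm at most $C\rho^{-\beta}$.

Let $\mathcal{B}\subset L^2(\R)$ consist of the functions with spectrum in
$[-\rho,\rho]$. Sampling at the nodes is an isometry on $\mathcal{B}$, and we
identify a function in $\mathcal{B}$ with its samples.

\begin{lemma}\label{halfline}
Under \eqref{range}, for small $h$ and $U,U'\in\mathcal{B}$,
\[
|\langle U,\tilde H_+U'\rangle_\eps-\langle U,H_+U'\rangle|
\le C\rho^{2r-\beta}\|U\|\|U'\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the exact error kernel.} For $\Re p>0$, put
$\Phi=\exp\W[\log(F+Q)]$ and $\tilde\Phi=\exp\W[\log(\tilde F+\tilde Q)]$. These
are the Wiener--Hopf factors of the two symbols; see \cite{Eskin,BS}. Thus
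$H_+=\Phi(\partial)^{-1}1_{x>0}\Phi(-\partial)^{-1}$. The half-line Toeplitz
operator with symbol $\tilde F+\tilde Q$ equals $\mathcal{L}^{\rm T}\mathcal{L}$,
where $\mathcal{L}$ is invertible, lower triangular and Toeplitz, and
$\mathcal{L}^{\rm T}e_p=\tilde\Phi(p)e_p$.

Put $\hat R=\Phi/\tilde\Phi$ and $\hat{\bf b}_k={\bf c}_k/\tilde\Phi(p_k)$. Then
$\mathcal{L}^{\rm T}\mathcal{L}+E_{\bf c}
=\mathcal{L}^{\rm T}(1+E_{\hat{\bf b}})\mathcal{L}$, and therefore
\begin{equation}\label{WH}
\langle e_p,\tilde H_+e_q\rangle_\eps-\langle e_p,H_+e_q\rangle
=\frac{\Delta[\hat R,\hat{\bf b}](p,q)}{\Phi(p)\Phi(q)} .
\end{equation}
The logarithm of $\rho^{-\beta}(F+Q)(\rho\xi)$ is uniformly Lipschitz and is
$\mathcal{O}(\log(2+|\xi|))$. Hence $|\Phi(p)|\ge c\rho^s$ for $|p|\le2\rho$,
$\Re p>0$.

\emph{Step 2: comparison with the substitutes.} Let $\varsigma$ be the
restriction of $\log(F+Q)-\sigma$ to $[-\rho,\rho]$, and let $\tilde\varsigma$ be
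its periodization. Put
\[
n=\exp\W[\varsigma],\qquad\tilde n=\exp\W[\tilde\varsigma],\qquad
R'=Rn/\tilde n,\qquad{\bf b}'_k={\bf b}_k/\tilde n(p_k).
\]
The function $n$ is analytic for $|p|>\rho$, including infinity. For
$|p|\ge2\rho$ we have $|\W[\varsigma](p)|\le C\rho/|p|$. Indeed,
$\log((F+Q)/|\xi|^\beta)$ has $L^1$ norm $\mathcal{O}(\rho)$ on $[-\rho,\rho]$.
Expansion of the kernel in $\xi^2/p^2$ bounds the $l$th finite part by
$C(|\nu|\rho^{-\beta})^l|\log\rho|\,\rho/|p|$, and \eqref{range} absorbs the
logarithm. So $n^{\pm1}$ is bounded on $|p|\ge2\rho$.

Periodizing the kernel of $\W$ gives
$\frac{\eps}{4\pi}\sinh\eps p/(\cosh\eps p-\cos\eps\xi)$. Hence $\tilde n$ has
period $2\pi\ii/\eps$, and $\tilde n^{\pm1}$ is bounded as $|\Re p|\to\infty$.
Also $\tilde n(p)\tilde n(-p)=1$. As $h\to0$, we have $\tilde n(p_k)\to1$, and
$n/\tilde n\to1$ in the unit disc.

The remainders $\log(F+Q)-\sigma-\varsigma$ and
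$\log(\tilde F+\tilde Q)-\tilde\sigma-\tilde\varsigma$ agree for $|\xi|<1$. By
Taylor's formula they are $\mathcal{O}((|\nu|\rho^{-\beta})^{M+1})$, which is
$\mathcal{O}(h^{2r})$ once $M$ is large. Thus $(\hat R,\hat{\bf b})$ differs from
$(R',{\bf b}')$ by $\mathcal{O}(h^{2r})$ on $|p|\le\frac12$. With
$\Delta'=\Delta[R',{\bf b}']$, it follows that
\begin{equation}\label{close}
\Delta[\hat R,\hat{\bf b}]=\Delta'+\mathcal{O}(h^{2r})\qquad
(|p|,|q|\le\tfrac14).
\end{equation}

\emph{Step 3: the factors $n$ and $\tilde n$ preserve the order.} The argument
follows the dressing idea of soliton theory; cf.\ \cite{SegW}. Fix
$|q|\le2\rho$, and put $\Upsilon(p)=R'(q)\K_{{\bf b}'}(p,q)/\tilde n(p)$. This
function changes sign under $p\mapsto p+2\pi\ii/\eps$ and decays as
$|\Re p|\to\infty$. Modulo this translation, its only singularities outside
$|p|\le3\rho$ are simple poles at the $-p_k$. By \eqref{residue} and
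$\tilde n(-p_k)=1/\tilde n(p_k)$,
\begin{equation}\label{rescond}
\operatorname{Res}_{-p_k}\Upsilon
=-\sum_l({\bf b}_k\cdot{\bf b}_l)\,\kk(p_k+p_l)\,\Upsilon(p_l),
\end{equation}
with the original ${\bf b}$. We claim that, outside the circle $|z|=4\rho$ and
its translates,
\[
\Upsilon(p)=\frac1{2\pi\ii}\oint_{|z|=4\rho}\K_{\bf b}(p,-z)\Upsilon(z)\,dz .
\]
The difference of the two sides extends analytically into the circle, because
$\K_{\bf b}(p,-z)-1/(p-z)$ is analytic there. By Liouville's theorem it equals
$\sum_k\zeta_k\kk(p+p_k)$. It also satisfies \eqref{rescond}, so $\zeta$ solves
the homogeneous version of \eqref{residue} and vanishes. This proves the claim.

Put $\Theta=R\Upsilon$. Let the subscript $+$ denote the part of a Laurent series
on $|p|=4\rho$ with non-negative powers. Since $R(z)R(-z)=1$, the claim and the
definition of $\Upsilon$ become
\[
\Theta_+(p)=\frac1{2\pi\ii}\oint_{|z|=4\rho}\Delta[R,{\bf b}](p,-z)\Theta(z)\,dz,
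\qquad n\Theta=\frac1{p+q}+\Delta'(p,q).
\]
As $n$ is analytic at infinity, $\Delta'(\cdot,q)=(n\Theta)_+=(n\Theta_+)_+$. In
the mean square norm on the circle, Lemma~\ref{design} now gives
\[
\|\Delta'(\cdot,q)\|\le C\rho^{2r}\|\Theta\|
\le C\rho^{2r}\big(\rho^{-1}+\|\Delta'(\cdot,q)\|\big).
\]
For small $h$ the last term can be absorbed. Cauchy's formula then gives
$|\Delta'|\le C\rho^{2r-1}$ for $|p|,|q|\le2\rho$.

\emph{Step 4: superposition.} By \eqref{close}, the right side of \eqref{WH} is
$\mathcal{O}(\rho^{2r-1-\beta})$ for $|p|,|q|\le2\rho$ with positive real parts.
For $x>0$ and small $\delta>0$,
$e^{-\delta x}U(x)=\frac1{2\pi}\int_{-\rho}^\rho\hat U(\xi)e_{\delta-\ii\xi}(x)\,d\xi$,
and $\|\hat U\|_{L^1}\le C\rho^{1/2}\|U\|$. Integrate \eqref{WH} and let
$\delta\to0$.
\end{proof}

The next statement is in the original coordinate.

\begin{lemma}\label{resolvent}
Let $\eta>0$ and let $\Omega'\subset\Omega$ be compact. There are $K$ and $C$
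such that the following holds for small $h$, $\Re\lambda\ge\frac12$ and
$\phi,\chi\in C^K(\bar\Omega)$ of norm at most $1$. The functions
$U=(\lambda+L)^{-1}\chi$ and $\tilde U=(\lambda+{\bf B}(y))^{-1}(\chi(x_j))_j$
satisfy
\[
\max_{x_j\in\Omega'}|\tilde U_j-U(x_j)|
+\Big|h\sum_j\phi(x_j)\tilde U_j-\langle\phi,U\rangle\Big|
\le Ch^{2r-\eta}|\lambda|^K .
\]
\end{lemma}

\begin{proof}
Since $\eta$ is arbitrary, it suffices to obtain the exponent $2r-(2r+3)\eta$.
Lemma~\ref{stable} and the embedding $H^s\subset L^\infty$ bound $U$ and
$\tilde U$ by $Ch^{-1/2}\|\chi\|_\infty$. For large $K$ this settles the case
$|\lambda|>h^{-\eta/2}$, so we assume \eqref{range}. Extend $\phi$ and $\chi$
with compact support. Their components with frequencies above
$\Lambda\rho=\eps h^{-\eta}$ are $\mathcal{O}(h^{\eta(K-1)})$ and can be
discarded. In the scaled coordinate we may thus assume that
$\phi,\chi\in\mathcal{B}$, with $L^2$ norms $\mathcal{O}(h^{-1/2})$.

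Call a quantity negligible if it is $\mathcal{O}(h^k)$ for every $k$. The $k$th
derivative of $1/(F+Q)$ is $\mathcal{O}((\rho+|\xi|)^{-\beta-k})$, and the same
holds for $1/(\tilde F+\tilde Q)$ on $|\xi|\le\pi/\eps$. Since
$\rho m\eps=2\eps h^{-\eta}$, the kernels of $H_\R$ and $\tilde H_\R$ have
negligible tails beyond any fixed fraction of $m\eps$. For $H_\R$ this includes
all derivatives.

\emph{Step 1: joining the two ends.} We have $(H_+-H_\R)\chi=H_\R e$, where $e$
is supported in $x\le0$ and its $H^{-s}$ norm is bounded by a power of $1/h$. In
the discrete case $e$ also contains a combination of the $e_{p_k}$, with
coefficients bounded in the same way. In both cases $(H_+-H_\R)\chi$ is therefore
negligible on $x\ge m\eps/3$.

Let $\psi_+$ be a smooth cutoff equal to $1$ for $x\le m\eps/2$ and to $0$ for
$x\ge3m\eps/4$, and let $\psi_-$ be its mirror image. The function
\[
H_\R\chi+\psi_+(H_+-H_\R)\chi+\psi_-(H_--H_\R)\chi
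\]
vanishes outside $I$ and differs negligibly from $(H_++H_--H_\R)\chi$. It solves
the equation on $I$ up to a negligible residual. In the discrete case we use here
that the correction at one end acts negligibly on the term coming from the other
end. So $H_I=H_++H_--H_\R$ up to a negligible operator, and likewise with tildes.

Let $\hat S$ and $\hat S_\eps$ be the compressions of $H_I$ and $\tilde H_I$ to
$\mathcal{B}$. The operators $H_\R$ and $\tilde H_\R$ agree on $\mathcal{B}$.
Lemma~\ref{halfline} and its mirror image thus give
$\|\hat S_\eps-\hat S\|\le C\rho^{2r-\beta}$.

\emph{Step 2: removing $Q$.} Let $S$ and $S_\eps$ be the compressions to
$\mathcal{B}$ of the exact and discrete resolvents on $I$. Their norms are at
most $1/\Re\nu\le Ch^{-\beta}$. The multiplier $Q$ has range in $\mathcal{B}$,
vanishes on its orthogonal complement, and has norm at most $C\rho^\beta$. The
resolvent identities $S=\hat S(1+QS)$ and $S_\eps=(1+S_\eps Q)\hat S_\eps$ yield
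\[
S_\eps-S=(1+S_\eps Q)(\hat S_\eps-\hat S)(1+QS),
\]
and hence
\[
\Lambda^{-\beta}\|S_\eps-S\|\le C(\rho/h)^\beta\rho^{2r}
=Ch^{2r-(2r+\beta)\eta}.
\]
This is the required bound for the averages.

\emph{Step 3: point values.} On the whole line,
$(F+Q)U=\Lambda^{-\beta}(\chi+QS\chi)+e$ with $e$ supported outside $I$. The same
holds for $\tilde U$, with $S_\eps$ in place of $S$ and with exponentials at the
two ends included in $e$. As in Step~1, $e$ has a negligible effect on $\Omega'$.
Up to a negligible term, $\tilde U-U$ therefore equals
$\Lambda^{-\beta}H_\R Q(S_\eps-S)\chi\in\mathcal{B}$ there. We have
$\|H_\R Q\|\le C$, and $\|\cdot\|_\infty\le\rho^{1/2}\|\cdot\|$ on $\mathcal{B}$.
The pointwise bound thus exceeds that of Step~2 by a factor of at most
$C(\rho/h)^{1/2}=Ch^{-\eta/2}$.
\end{proof}

\begin{theorem}\label{attain}
Let $r\ge1$, $0<\alpha<1$ and $1<\beta<2$. There are parameters, depending only
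on $r$ and $\beta$, for which the scheme \eqref{Adef} has the following
properties.
\begin{description}
\item[(i)] It is equivalent to a block Toeplitz scheme with $r$ unknowns per
cell, which has Property~\ref{prop} and displacement rank at most $2r$.
\item[(ii)] Let $f\in C^\infty(\bar\Omega\times[0,T])$ be flat at $t=0$, let
$\Omega'\subset\Omega$ be compact and let $\eta>0$. For small $h$ and $\mu$,
\[
\max_{1\le n\le N}\ \max_{x_j\in\Omega'}|{\bf u}_{j,n}-u(x_j,t_n)|
\le C\,(h^{2r-\eta}+\mu^{2-\alpha}).
\]
Moreover, $\mathcal{E}_K\le C(h^{2r-\eta}+\mu^{2-\alpha})$ for some $K=K(\eta)$.
\item[(iii)] If $l\beta\notin\mathbb{Z}$ for $1\le l\le4r$, in particular if
$\beta$ is irrational, then
${\bf A}={\bf B}_0\otimes{\bf I}_N+{\bf I}_m\otimes{\bf T}$ with ${\bf B}_0$
symmetric positive definite.
\end{description}
\end{theorem}

\begin{proof}
Part (i) was observed after \eqref{Adef}. Part (iii) follows from
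Lemmas~\ref{stable} and \ref{design}.

For (ii) we argue as for convolution quadrature \cite{Lubich}. Extend $f$ by zero
to $t<0$ and smoothly, with compact support, to $t>T$. Its Laplace transform
$\hat f(\cdot,z)$ decays faster than any power of $|z|$ on $\Re z=1$, in every
$C^K(\bar\Omega)$. Put
${\bf G}(\lambda)=\big(\lambda+{\bf B}(\lambda/(\Lambda^\beta+\lambda))\big)^{-1}$.
By Lemmas~\ref{L1} and \ref{stable}, ${\bf G}(\omega(z))$ is an analytic function
of $e^{-\mu z}$ in the unit disc. Its Taylor coefficients are the temporal blocks
of ${\bf A}^{-1}$. Hence
\begin{align*}
{\bf u}_{\cdot,n}&=\frac1{2\pi\ii}\int_{\Re z=1}e^{zt_n}\,
{\bf G}(\omega(z))\,(\hat f(x_j,z))_j\,dz,\\
u(\cdot,t_n)&=\frac1{2\pi\ii}\int_{\Re z=1}e^{zt_n}\,
G_{z^\alpha}\hat f(\cdot,z)\,dz .
\end{align*}
Apply Lemma~\ref{resolvent} with $\lambda=\omega(z)$, noting that
$|\omega(z)|\le C|z|^2$. By the resolvent identity and Lemma~\ref{L1},
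$\|G_{\omega(z)}-G_{z^\alpha}\|_{L^2\to L^\infty}\le C\mu^{2-\alpha}|z|^2$.
Integration in $z$ proves both estimates.
\end{proof}

\begin{remark}
For $\mu\le h^{2r/(2-\alpha)}$, Theorems~\ref{barrier} and \ref{attain} give
$ch^{2r}\le\mathcal{E}_K\le Ch^{2r-\eta}$. So the supremum of the attainable
spatial orders is exactly $2r$ in each of three classes: displacement rank at
most $2r$, displacement rank at most $2r+1$, and block Toeplitz with $r$ unknowns
per cell. In Theorem~\ref{attain}, $f$ need not vanish on $\partial\Omega$, and
no regularity of $u$ is assumed.
\end{remark}

\section{The $\tau$ preconditioner and the implementation}\label{sec:prec}

Let $\tau({\bf B}_{\rm c})$ be the $\tau$ approximation of ${\bf B}_{\rm c}$,
which the sine transform diagonalizes. The preconditioner of \cite{LDH} is
\[
{\bf P}={\bf B}_\tau\otimes{\bf I}_N+{\bf I}_m\otimes{\bf T}={\bf P}_l{\bf P}_r,
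\qquad{\bf B}_\tau=\tfrac{\sqrt3}2\tau({\bf B}_{\rm c}),\qquad
{\bf P}_r={\bf B}_\tau^{\frac12}\otimes{\bf I}_N .
\]
Put ${\bf A}_{\rm c}={\bf B}_{\rm c}\otimes{\bf I}_N+{\bf I}_m\otimes{\bf T}$. We
use three facts from \cite[Section 3]{LDH}. Our choice $h=2/m$ only rescales the
diffusion coefficient there.
\begin{description}
\item[(a)] $3^{-1/2}{\bf B}_\tau\preceq{\bf B}_{\rm c}\preceq3^{1/2}{\bf B}_\tau$,
and ${\bf B}_\tau\succeq\check c\,{\bf I}_m$ with $\check c>0$ independent of
$m$.
\item[(b)] The singular values of ${\bf P}_l^{-1}{\bf A}_{\rm c}{\bf P}_r^{-1}$
lie in $[3^{-1/2},3^{1/2}]$.
\item[(c)] Let ${\bf r}_j$ and $\hat{\bf r}_j$ be the GMRES residuals for
${\bf P}^{-1}{\bf A}$ and ${\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1}$, with initial
guesses related by $\hat{\bf u}_0={\bf P}_r{\bf u}_0$. Then
$\|{\bf r}_j\|_2\le\check c^{-1/2}\|\hat{\bf r}_j\|_2$. The proof uses no
property of ${\bf A}$ other than invertibility.
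\end{description}

\begin{theorem}\label{prec}
For the matrices \eqref{Adef} of Theorem~\ref{attain} and all $r$, $m$, $N$,
\[
\kappa_2({\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1})<3.2,\qquad
\|{\bf r}_j\|_2\le\check c^{-1/2}(3/4)^j\|\hat{\bf r}_0\|_2 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{L1}, the matrices ${\bf Y}$ and
${\bf P}_l^{-1}{\bf P}_r=({\bf I}+{\bf B}_\tau^{-1}\otimes{\bf T})^{-1}$ are
contractions. Lemma~\ref{stable} and (a) then give
\[
\|{\bf P}_l^{-1}({\bf A}-{\bf A}_{\rm c}){\bf P}_r^{-1}\|_2\le\tfrac{\sqrt3}{100},
\qquad
\|{\bf P}_l^{-1}({\bf A}_{\rm c}-{\bf P}){\bf P}_r^{-1}\|_2\le\sqrt3-1 .
\]
The first estimate and (b) bound the condition number by $3\cdot1.01/0.97<3.2$.
The two estimates together give
$\|{\bf I}-{\bf P}_l^{-1}{\bf A}{\bf P}_r^{-1}\|_2<\frac34$. Hence
$\|\hat{\bf r}_j\|_2\le(3/4)^j\|\hat{\bf r}_0\|_2$, and (c) finishes the proof.
\end{proof}

A product with ${\bf A}$ consists of a bounded number of Toeplitz products in
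space and time. The matrix ${\bf P}^{-1}$ is applied as in
\cite[Section 4]{LDH}. One preconditioned product therefore costs
$\mathcal{O}(mN\log(mN))$ operations, with a constant depending on $r$. The
equations \eqref{conds} are solved once for each pair $(r,\beta)$.

\section{Conclusion}\label{sec:concl}

For problem \eqref{pde}, displacement rank $2r$ or $2r+1$ permits spatial order
$2r$ and no more. Block Toeplitz schemes with $r$ unknowns per cell reach this
order in the interior, up to an arbitrarily small loss in the exponent, and they
keep the $\tau$ preconditioner of \cite{LDH}. The results concern one space
dimension, uniform time steps, zero initial value and sources that are flat at
$t=0$. The parameters come from the implicit function theorem. We have not
computed them or estimated the error constants, which may be large.

\appendix
\section{Verification of the surjectivity in Lemma~\ref{design}}

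Put $\Psi=\exp\W[\sigma]$. By Lemma~\ref{generators} and \eqref{subst}, the
derivative of \eqref{conds} at $(\eps,{\bf c},d)=0$ is the direct sum of the maps
\[
{\bf c}\mapsto\sum_k\frac{{\bf c}_k}{\Psi(p_k)(p+p_k)},\qquad
d\mapsto-\frac1\pi\sum_kd_k\int_\R
\frac{\vartheta_k(\xi)}{1+\nu|\xi|^{-\beta}}\,\frac{p\,d\xi}{p^2+\xi^2}.
\]
Their values are taken modulo $p^{2r}$ and $\nu^{2r}$, and the target of the
second map consists of the series that are odd in $p$.

Distinct real powers are linearly independent on $(1,2)$. We choose the
$\vartheta_k$ to include a system biorthogonal to the distinct functions among
$|\xi|^{-l\beta-2i-2}$, $0\le l<2r$, $0\le i<r$. We also use that generalized
Vandermonde matrices with distinct positive nodes and distinct real exponents
have full rank.

At $\nu=0$ we have $\Psi(p)=p^s$. Up to non-zero factors, the coefficients of
$p^i$ in the first map and of $p^{2i+1}$ in the second are then
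$\sum_k{\bf c}_kp_k^{-s-i-1}$ and $\sum_kd_k\int\vartheta_k|\xi|^{-2i-2}d\xi$. So
both maps are onto modulo $\nu$. Multiplying a parameter by
$y^l=\nu^l+\mathcal{O}(\nu^{l+1})$ and using induction on $l$ shows that they are
onto for every $\beta$.

Now assume $l\beta\notin\mathbb{Z}$ for $1\le l\le4r$, and let ${\bf c}_k$, $d_k$
be constant. If $a>0$ is not an odd integer, the finite part satisfies
$\W[|\xi|^{-a}](p)=p^{-a}/(2\cos(\pi a/2))$. Modulo $\nu^{2r}$, this gives
$1/\Psi(p)=p^{-s}A(\nu p^{-\beta})$, where
\[
A(z)=\exp\sum_{l=1}^{2r-1}\frac{(-z)^l}{2l\cos(\pi ls)}=\sum_{l\ge0}\gamma_lz^l .
\]
With $\zeta=e^{\ii\pi s}$ we have $A(\zeta z)A(z/\zeta)=1/(1+z)$ modulo $z^{2r}$.
Both $(1+\zeta z)A(\zeta^2z)$ and $(1+z/\zeta)A(z/\zeta^2)$ therefore equal
$1/A(z)$ modulo $z^{2r}$. Comparing coefficients gives
\[
\gamma_l\sin(2\pi ls)=-\gamma_{l-1}\sin((2l-1)\pi s),\qquad1\le l<2r .
\]
None of these sines vanishes and $\gamma_0=1$, so $\gamma_l\ne0$ for $l<2r$. Up
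to non-zero factors, the coefficients of $\nu^lp^i$ in the first map and of
$\nu^lp^{2i+1}$ in the second are thus
\[
\sum_k{\bf c}_k\,p_k^{-s-l\beta-i-1},\qquad
\sum_kd_k\int_\R\vartheta_k(\xi)|\xi|^{-l\beta-2i-2}d\xi .
\]
By the assumption on $\beta$, the exponents in each family are distinct, and each
family has at most $4r^2$ members. Both maps are therefore onto.

\end{document}
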